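\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\Power}{{\rm Power}}
\newcommand{\BH}{{\rm BH}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\jet}{{\rm j}^2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{The Exact Rate of Convergence of the False Discovery Rate\\ in Multiple Testing of Local Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peaks in a noisy image can be detected by smoothing the image and applying the Benjamini-Hochberg procedure to the heights of its local maxima. For stationary Gaussian noise on a cube of side $L$ in $\R^N$ and peaks of strength $a\gg\sqrt{\log L}$, Cheng and Schwartzman bounded the False Discovery Rate (FDR) above by its limit plus $O(a^{-1}+L^{-N/4})$. This paper finds the true order of the error. For smooth noise whose correlations decay at any integrable polynomial rate, the FDR equals $\alpha\pi_0+\kappa_LL^{-N}+O(e^{-ca^2}+L^{-N-c})$, where $\alpha$ is the nominal level, $\pi_0$ is the proportion of null maxima and $\kappa_L$ is explicit and bounded. No relation between $a$ and $L$ is needed, and the order $L^{-N}$ cannot be improved. Under the original noise assumption alone, the error is $O(e^{-ca^2}+L^{-3N/4}\log^2L)$. An expansion to order $L^{-N}$ is also obtained for smooth signals of fixed strength, whose peaks may be weak, multimodal or overlapping. The expansions come from a renewal equation for the mean of the rejection threshold.
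\end{abstract}

{\bf Keywords:} Gaussian random field; peak detection; false discovery rate; second-order expansion; Palm distribution; Kac-Rice formula.

\section{Introduction}

In brain imaging, microscopy and astronomy, the objects of interest often appear as peaks above a smooth random background, and errors are naturally counted in peaks rather than pixels. Schwartzman, Gavrilov and Adler \cite{SGA} proposed to smooth the data, attach a p-value to each local maximum and apply the Benjamini-Hochberg (BH) procedure \cite{BH}. Cheng and Schwartzman \cite{CS} developed this method, called STEM, in arbitrary dimension. The p-values are dependent and their number is random, so the classical identity $\FDR=\alpha\pi_0$ is only an approximation. This paper determines how accurate it is.

The main theorem of \cite{CS} concerns a cube of side $L$ in $\R^N$ with a positive density of peaks of strength at least $a$. It states that the FDR exceeds its limit by at most $O(a^{-1}+L^{-N/4})$, provided that $a^2/\log L\to\infty$. Later work has treated the sphere \cite{Sphere}, inference for selected peaks \cite{GT} and rotated templates \cite{MS}. For a different procedure, \cite{MS} obtains an exponential power bound and allows the strength of dense signals to grow arbitrarily slowly. To our knowledge, the FDR rate in \cite{CS} has not been improved.

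For a fixed number of tests, the closest result is that of Wu \cite{Wu}, who linearizes the false discovery proportion with error $O_p(n^{-3/4})$ for $n$ tests whose hypotheses are dependent. In factor models, Kluger and Owen \cite{KO} prove a central limit theorem, and Sun \cite{Sun} expands the limiting FDR in the strength of the correlation. These results do not reach the term of order $1/n$ in the FDR, which is smaller than the typical linearization error.

The following is shown here.
\begin{enumerate}
\item[(1)] {\em Original noise assumption}: the FDR is within $O(e^{-ca^2}+L^{-3N/4}\log^2L)$ of $\alpha\pi_0$, on both sides, with no relation between $a$ and $L$ (Theorem \ref{thm:first}).
\item[(2)] {\em Exact rate}: for smooth noise with integrable polynomial decay, the error is $\kappa_LL^{-N}+O(e^{-ca^2}+L^{-N-c})$ with an explicit bounded $\kappa_L$ (Theorem \ref{thm:main}). The order $L^{-N}$ is attained for every such noise field and every level (Proposition \ref{prop:sharp}).
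\item[(3)] {\em Fixed strength}: an expansion of the same accuracy holds for smooth signals whose strength does not grow at all (Theorem \ref{thm:fixed}).
\end{enumerate}

The difficulty in (2) and (3) is to find the mean number of false discoveries at the random BH threshold up to $o(1)$. For independent tests this is done by optional stopping \cite{STS}, which is not available here. Instead, we add a real offset to the BH inequality. Conditioning on a local maximum near the threshold turns out to act like an independent random change of this offset. The mean threshold, as a function of the offset, therefore satisfies a defective renewal equation, which can be solved by iteration.

The supporting tools are adapted from earlier work. A Gaussian field is coupled with its Palm version in \cite{BHe} for Poisson approximation. Our stability estimates follow the volume argument of \cite{NS,BMM}. Polynomial approximation and B\'ezout's theorem are used to bound moments of critical point counts in \cite{GS}, and concentration by size-bias coupling is due to \cite{GG,AB}. The versions needed here are proved in Section \ref{sec:proofs}.

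\section{The multiple testing scheme}

\subsection{The model}

As in \cite{CS}, the data after smoothing with bandwidth $\gamma$ are
\[
y_\gamma(t)=\mu_\gamma(t)+z_\gamma(t),\qquad t\in U(L)=(-L/2,L/2)^N .
\]
Put $n=L^N$. The noise $z_\gamma$ is a centered stationary Gaussian field on $\R^N$, scaled to unit variance, with covariance $r_\gamma$. Let $\omega(t)=\max_{|k|\le4}|\partial^kr_\gamma(t)|$. We use two conditions on the noise.
\begin{enumerate}
\item[(N1)] $z_\gamma$ has $C^3$ paths and $\omega$ is integrable over $\R^N$.
\item[(N2)] $z_\gamma$ has $C^\infty$ paths and $\omega(t)\le C(1+|t|)^{-\beta}$ for some $\beta>N$.
\end{enumerate}
Condition (N1) is that of \cite{CS}, where the integral is written over one orthant. Condition (N2) holds for the Gaussian autocorrelation model of \cite{CS}. It also holds when white noise, or noise with covariance $O((1+|t|)^{-\beta})$, is smoothed by a $C^\infty$ kernel of compact support. Isotropy is not assumed.

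The strong peak model is as follows.
\begin{enumerate}
\item[(S1)] $\mu_\gamma=\sum_{j=1}^Ja_jh_{j,\gamma}$ with $a=\min_j a_j>0$. The shapes $h_{j,\gamma}\ge0$ have disjoint compact supports $S_{j,\gamma}\subset U(L)$. In the interior of its support, $h_{j,\gamma}$ is $C^2$ with $|\nabla^2h_{j,\gamma}|\le C$. This interior contains a closed ball $I_j$ of fixed radius centered at the mode $\tau_j$, and
\[
h_{j,\gamma}(\tau_j)\ge c,\qquad \nabla^2h_{j,\gamma}\preceq-c\,\Id\ \text{ on }I_j,\qquad |\nabla h_{j,\gamma}|\ge c\ \text{ on the rest of the interior}.
\]
The support $S_j$ before smoothing satisfies $I_j\subset S_j\subset S_{j,\gamma}$. Finally, $J\ge cn$, and the smoothed null region $\mathbb S_{0,\gamma}=U(L)\setminus\bigcup_jS_{j,\gamma}$ has volume at least $cn$.
\end{enumerate}
This is the model of \cite{CS}, with boundary effects ignored as they are there. We have made explicit the uniform Hessian bound, which is used implicitly in that paper. Points of $\partial S_{j,\gamma}$, where the signal is not smooth, are not tested.

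A set $A\subset U(L)$ is called {\em regular} if $|\{x\in Q:\dist(x,\partial A)\le\ep\}|\le C\ep$ for all unit cubes $Q$ and all $\ep>0$. For example, $\mathbb S_{0,\gamma}$ is regular if the supports are convex with bounded diameters.

The signal may change with $L$. Throughout, $c$ and $C$ denote positive constants that do not depend on $L$ or the $a_j$, and results are asserted for $L\ge L_0$ and $a\ge a_0$ with $L_0,a_0$ constant.

\subsection{The STEM algorithm}

A local maximum is a point with zero gradient and negative definite Hessian. Let $\lambda(u)$ be the expected number of local maxima of $z_\gamma$ above $u$ per unit volume. Fix a pre-threshold $v\in[-\infty,\infty)$ and a level $\alpha\in(0,1)$. A local maximum of $y_\gamma$ of height $u>v$ receives the p-value $F(u)=\lambda(u)/\lambda(v)$. Write $u(s)=F^{-1}(s)$, so that $u(1)=v$.

Let $R(s)$ be the number of p-values not exceeding $s$, and let $m=R(1)$ be the number of tests. The BH procedure rejects the p-values not exceeding
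\begin{equation}\label{eq:T}
T=\max\{s\in[0,1]:X(s)\ge0\},\qquad X(s)=\alpha R(s)-sm .
\end{equation}
Almost surely no p-value is a rational multiple of $\alpha$, so this agrees with the version in \cite{CS}, which uses strict inequalities.

\subsection{Error definitions and power}

Let $V(s)$ count the p-values not exceeding $s$ at local maxima in the null region $\mathbb S_0$. Under (S1), $\mathbb S_0=U(L)\setminus\bigcup_jS_j$, so detections in the transition regions $S_{j,\gamma}\setminus S_j$ are false. Define
\[
\FDR(s)=\E\left\{\frac{V(s)}{R(s)\vee1}\right\},\qquad \FDR_\BH=\E\left\{\frac{V(T)}{R(T)\vee1}\right\}.
\]
The power, $\Power_\BH$, is the expected fraction of the sets $S_j$ that contain a rejected local maximum.

\section{Detection of strong peaks}

\subsection{Error control and power consistency}

Under (S1), let
\begin{equation}\label{eq:pi}
m_0=\lambda(v)|\mathbb S_{0,\gamma}|,\qquad \pi_0=\frac{m_0}{m_0+J},\qquad \pi_1=1-\pi_0,\qquad s_*=\frac{\alpha\pi_1}{1-\alpha\pi_0}.
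\end{equation}

\begin{thm}\label{thm:first}
Assume (N1) and (S1).

(i) For a fixed threshold $s\in(0,1)$,
\[
\FDR(s)=\frac{m_0s}{m_0s+J}+O(e^{-ca^2}+L^{-N}).
\]

(ii) For the BH threshold,
\[
\FDR_\BH=\alpha\pi_0+O(e^{-ca^2}+L^{-3N/4}\log^2L),\qquad \Power_\BH=1-O(e^{-ca^2}).
\]
\end{thm}

In \cite[Theorem 3]{CS}, the ratios $J/n$ and $|\mathbb S_{0,\gamma}|/n$ are replaced by their limits, which they are assumed to approach at rate $a^{-2}+L^{-N/2}$. With that assumption and centering, part (ii) gives the error $O(a^{-2}+L^{-N/2})$, the square of the original one. Anything finer requires centering at $\alpha\pi_0$.

\subsection{Optimal rate}

Let $V^\circ(s)$ be the number of local maxima of $z_\gamma$ in $\mathbb S_{0,\gamma}$ with p-value at most $s$, and put
\[
K(p,s)=m_0^{-1}\Cov(V^\circ(p),V^\circ(s))-\min(p,s),\qquad K_1=\partial K/\partial p .
\]
This function would vanish if the local maxima and their heights formed a Poisson process. It is a Kac-Rice integral determined by $r_\gamma$, $v$ and $\mathbb S_{0,\gamma}$; see \eqref{eq:K}. The following is our main result.

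\begin{thm}\label{thm:main}
Assume (N2) and (S1), and let $\mathbb S_{0,\gamma}$ be regular. Then
\[
\FDR_\BH=\alpha\pi_0+\kappa_LL^{-N}+O(e^{-ca^2}+L^{-N-c}),
\]
where $\kappa_L$ is bounded and is given by
\begin{equation}\label{eq:kappa}
\kappa_L=\frac{\alpha\pi_0n}{J}\left\{K_1(s_*,s_*)-\frac{K(s_*,s_*)}{s_*}-\frac{s_*}{\alpha}K_1(s_*,1)+\pi_0K(s_*,1)+\pi_0\pi_1K(1,1)-\pi_1^2\right\}.
\end{equation}
\end{thm}

The term $-\pi_1^2$ is present even for Poisson maxima and is due to the random number of tests. The other terms are the effect of dependence. In the regime $a^2/\log L\to\infty$ of \cite{CS}, the whole remainder is $O(L^{-N-c})$.

\begin{prop}\label{prop:sharp}
For every noise field satisfying (N2), every $v$ and every $\alpha$, there is a periodic arrangement of shapes $h_{j,\gamma}$ satisfying the conditions of Theorem \ref{thm:main} such that
\[
cL^{-N}\le\alpha\pi_0-\FDR_\BH\le CL^{-N}
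\]
as $L\to\infty$ through even integers with $a^2/\log L\to\infty$.
\end{prop}

We do not know whether the order $L^{-N}$ holds for the BH threshold under (N1) alone.

\section{Detection of peaks of fixed strength}

The slope condition in (S1) forces a kink at the edge of each support, so it is an idealization when the kernel is smooth. The next result needs neither that condition nor a growing signal strength. A bar denotes expectation at a fixed argument, as in $\bar R(s)=\E R(s)$ and $\bar m=\E m$. Define the conditions:
\begin{enumerate}
\item[(S2)] $\mu_\gamma\in C^\infty(\R^N)$, and $\mu_\gamma$ and each of its derivatives are bounded uniformly in $t$ and $L$. The null region $\mathbb S_0$ is any regular Borel set.
\item[(T)] There is $s_*\in[c,\alpha]$ such that $\bar X(s_*)=0$ and $\bar X(s)\le-cn(s-s_*)$ for all $s\in[s_*,1]$.
\end{enumerate}
Condition (T) says that the mean p-value distribution last crosses the BH line transversally, as in the usual fixed point description of the procedure \cite{GW}. It holds generically, however weak the signal is.

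\begin{prop}\label{prop:generic}
Assume (N2) and (S2). Suppose that the law of $(\mu_\gamma,\nabla\mu_\gamma,\nabla^2\mu_\gamma)(t)$, for $t$ uniform in $U(L)$, converges weakly to a law under which the first coordinate is positive with positive probability. Then (T) holds for almost every $\alpha\in(0,1)$.
\end{prop}

For example, this covers every smooth periodic signal that is positive somewhere.

To state the expansion, let
\[
\theta=\bar V(s_*)/\bar R(s_*),\qquad q=\bar m-\alpha\bar R'(s_*),\qquad X_*=X(s_*),\qquad \Xi(s)=V(s)-\theta R(s).
\]
For $Y\in\{R,V,\Xi\}$, let $d_Y$ be the left derivative of $p\mapsto\Cov(Y(p),X_*)$ at $s_*$, and put
\[
e_Y=\frac{d_Y}{q}+\frac{\bar Y''(s_*)\Var(X_*)}{2q^2},\qquad \hat Y=Y(s_*)-\bar Y(s_*)+\frac{\bar Y'(s_*)}{q}X_* .
\]

\begin{thm}\label{thm:fixed}
Assume (N2), (S2) and (T). Then
\[
\FDR_\BH=\theta+\kappa_LL^{-N}+O(L^{-N-c}),
\]
where $\kappa_L$ is bounded and is given by
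\begin{equation}\label{eq:kappa2}
\kappa_L=\frac{n}{\bar R(s_*)}\left\{e_\Xi+\frac{\bar\Xi'(s_*)}{q}\left(\alpha e_R-\frac{\Cov(X_*,m)}{q}\right)\right\}-\frac{n\,\Cov(\hat\Xi,\hat R)}{\bar R(s_*)^2}.
\end{equation}
\end{thm}

If $\mu_\gamma$ vanishes on $\mathbb S_0$, then $\bar V(s)=s\bar V(1)$ and $\theta=\alpha\bar V(1)/\bar m\le\alpha$. If $\mathbb S_0$ also contains transition regions, they add to $\theta$ their expected number of maxima above $u(s_*)$, divided by $\bar R(s_*)$. This quantifies the contamination seen at large bandwidths in the simulations of \cite{CS}.

\section{Technical details}\label{sec:proofs}

\subsection{Supporting results}\label{sec:support}

Both settings reduce to one auxiliary model, used in Sections \ref{sec:support}--\ref{sec:expansion}. Write $z=z_\gamma$ and $f=\mu_0+z$, where $\mu_0$ has the smoothness and bounds in (S2). Take Borel sets $D_V\subset D_R\subset U(L)$ and an integer $0\le J_0\le Cn$. Let $V(s)$ count the local maxima of $f$ in $D_V$ with p-value at most $s$. Let $R(s)$ be $J_0$ plus the corresponding count in $D_R$. Define $m$, $X$ and $T$ as before. The letter $Y$ stands for $R$ or $V$, and $Z_Y=Y-\bar Y$.

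Theorem \ref{thm:fixed} is the case $\mu_0=\mu_\gamma$, $D_R=U(L)$, $D_V=\mathbb S_0$, $J_0=0$. The {\em ideal model} is the case $\mu_0=0$, $D_R=D_V=\mathbb S_{0,\gamma}$, $J_0=J$.

Write $\jet g=(g,\nabla g,\nabla^2g)$ and $|\jet g|=|g|+|\nabla g|+|\nabla^2g|$, with the operator norm on matrices. Under (N1), $z$ has a continuous spectral density, which is bounded below on some ball. A nontrivial exponential polynomial cannot vanish on a ball, so the jets of $z$ at distinct points are jointly nondegenerate. Also $\omega(t)\to0$ at infinity, since $\omega$ is integrable and uniformly continuous.

Let $\varphi_t$ be the density of $\jet f(t)$, and put
\[
\varrho(t,u,H)=|\det H|\one\{H\prec0\}\varphi_t(u,0,H)\le Ce^{-c(u^2+|H|^2)},\qquad \varrho(t,u)=\int\varrho(t,u,H)\,dH .
\]
Thus $\varrho(t,u)$ is the intensity of local maxima at location $t$ and height $u$. The two-point intensity $\varrho_2(t,u;x,w)$ is defined in the same way from the joint density of $\jet f(t)$ and $\jet f(x)$. These formulas show that $F$ is smooth and Lipschitz with $F'<0$, and that each derivative of $\bar Y$ is $O(n)$ on compact subsets of $(0,1)$.

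By Gaussian regression, the conditional law of $f$ given $\jet f(t)=(u,0,H)$ is that of
\begin{equation}\label{eq:palm}
\tilde f=f+\Psi(\cdot-t)\{(u,0,H)-\jet f(t)\},\qquad \Psi(x)=\Cov(z(x),\jet z(0))\,\Cov(\jet z(0))^{-1}.
\end{equation}
Note that $|\jet\Psi|\le C\omega$. Let $\P_{t,u}$ be the finite measure $\varrho(t,u,H)\,dH\otimes\P$ on pairs $(H,z)$, with integral $\E_{t,u}$. It is not normalized. A tilde marks quantities computed from $\tilde f$. The weighted Kac-Rice formula \cite[Theorem 6.4]{AW} states that
\begin{equation}\label{eq:KR}
\E\sum_{t\in A\text{ local maximum of }f}G(t,f(t),f)=\int_A\int_\R\E_{t,u}G(t,u,\tilde f)\,du\,dt .
\end{equation}
For bounded $A$ both sides define finite measures, so the formula extends from continuous weights to all measurable $G\ge0$.

The first lemma is a version, with heights, of the standard second moment estimate; compare \cite{EF}.

\begin{lemma}\label{lem:two}
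Under (N1) there is an integrable function $\Omega$ on $\R^N$ such that
\[
\int_\R|\varrho_2(t,u;x,w)-\varrho(t,u)\varrho(x,w)|\,dw\le e^{-cu^2}\Omega(x-t).
\]
\end{lemma}

\begin{proof}
The covariance of $(\jet f(t),\jet f(x))$ differs from a fixed block diagonal matrix by $O(\omega(x-t))$, and its mean is bounded. For $|x-t|\ge C_0$ large, the mean value theorem shows that its density at $\xi$ differs from the product of the marginals by at most $C\omega(x-t)e^{-c|\xi|^2}$. This gives the bound with $\Omega=C\omega$.

Now let $x=t+\delta e$ with $|e|=1$ and $0<\delta\le C_0$. Put $\xi=(f(t),\nabla f(t),\{\nabla f(x)-\nabla f(t)\}/\delta)$. The covariance of $\xi$ extends continuously to $\delta=0$ and is always nondegenerate, hence uniformly so. Thus the density of $(f(t),\nabla f(t),\nabla f(x))$ at $(u,0,0)$ is at most $C\delta^{-N}e^{-cu^2}$. By Taylor's formula,
\[
\nabla^2f(t)e=\{\nabla f(x)-\nabla f(t)\}/\delta+\delta\zeta,
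\]
where $\zeta$ is Gaussian with bounded mean and variance. Given $\xi=(u,0,0)$, we therefore have $|\det\nabla^2f(t)|\le\delta|\zeta||\nabla^2f(t)|^{N-1}$. Conditioning reduces variances and shifts means by $O(1+|u|)$. Hence $\int\varrho_2\,dw\le C\delta^{1-N}e^{-cu^2}$, which is locally integrable in $x$. The product term integrates to at most $Ce^{-cu^2}$.
\end{proof}

The two-point Kac-Rice formula \cite[Theorem 6.3]{AW} and Lemma \ref{lem:two} give
\begin{equation}\label{eq:var}
\Var\{Y(s')-Y(s)\}\le Cn\int_{u(s')}^{u(s)}e^{-cu^2}du,\qquad 0\le s<s'\le1,
\end{equation}
and, in the ideal model,
\begin{equation}\label{eq:K}
K(p,s)=\frac1{m_0}\int_{D_R}\int_{D_R}\int_{u(p)}^\infty\int_{u(s)}^\infty\{\varrho_2(t,u;x,w)-\varrho(t,u)\varrho(x,w)\}\,dw\,du\,dx\,dt .
\end{equation}
For $t\in D_R$ and $u\ge u(s)$, the Kac-Rice formula for $\tilde f$ away from $t$ gives
\[
\E_{t,u}\{\tilde R(s)-R(s)\}=\varrho(t,u)+\int_{D_R}\int_{u(s)}^\infty\{\varrho_2(t,u;x,w)-\varrho(t,u)\varrho(x,w)\}\,dw\,dx .
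\]
The right side is bounded, and is continuous in $u$ by dominated convergence. By \eqref{eq:KR}, $\Cov(Y(p),X_*)$ is the integral of $\E_{t,u}\{\tilde X(s_*)-X(s_*)\}$ over $t\in D_Y$ and $u\ge u(p)$. So $d_Y$ exists and, with $u_*=u(s_*)$,
\begin{equation}\label{eq:d}
d_Y=|u'(s_*)|\int_{D_Y}\E_{t,u_*}\{\tilde X(s_*)-X(s_*)\}\,dt=O(n).
\end{equation}

From here to the end of Section \ref{sec:expansion}, assume (N2) and that $D_R$ and $D_V$ are regular. A {\em cell} $Q$ is a closed unit cube of the integer lattice, and $Q^+$ is its $1$-neighborhood. Let $\Gamma$ be the union of $\partial D_R$, $\partial D_V$ and all faces of cells. Let $\sigma(H)$ be the smallest absolute eigenvalue of $H$. For $w\in[-\infty,\infty)$, define
\[
\iota_g(x,w)=|\nabla g(x)|+\min\{\sigma(\nabla^2g(x)),\ |g(x)-w|,\ \dist(x,\Gamma)\}.
\]

\begin{lemma}\label{lem:match}
Let $g,\phi$ be $C^2$ and let $A$ be a finite union of cells. Suppose that $\iota_g(\cdot,w)>|\jet\phi|$ on $A$. Then there is a bijection between the local maxima of $g$ and of $g+\phi$ in $A$. It preserves the cell $Q$, membership in $D_R$ and $D_V$, and the side of $w$ on which the height lies. It changes heights by at most $\sup_Q|\phi|$. The same holds if an open ball is removed from $A$, provided that no $g+\vartheta\phi$ with $0\le\vartheta\le1$ has a critical point on its boundary.
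\end{lemma}

\begin{proof}
We have $\iota_{g+\vartheta\phi}\ge\iota_g-|\jet\phi|>0$ on $A$. So all critical points of $g+\vartheta\phi$ in $A$ are nondegenerate, avoid $\Gamma$ and $\partial A$, and have height different from $w$. By compactness and the implicit function theorem, they form finitely many disjoint $C^1$ arcs $x_\vartheta$, $0\le\vartheta\le1$, each of constant index. Along an arc, the derivative of the height is $\phi(x_\vartheta)$.
\end{proof}

\begin{lemma}\label{lem:local}
The following hold uniformly in $t$, $u$, $w$ and the cells.

(a) Let $Q_1,\dots,Q_k$ be cells at mutual distances at least $C_k$. For $M\ge1$ and $\ep_1,\dots,\ep_k>0$,
\[
\P\Big(\|f\|_{C^3(Q_i^+)}\le M\text{ and }\inf_{Q_i}\iota_f(\cdot,w)\le\ep_i\text{ for all }i\Big)\le C_k\prod_{i=1}^kM^{N+1}\ep_i .
\]

(b) There is $c_0\in(0,1)$ with the following property. Let $\tau$ be small and $\delta=\tau^{c_0}$. Outside a set of $\P_{t,u}$-measure $C\tau^c$, we have $\nabla^2\tilde f(x)\preceq-2\delta\,\Id$ for $|x-t|\le2\delta$, and $\iota_{\tilde f}(x,w)>\tau$ for all $x\in Q$ with $|x-t|\ge2\delta$.

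(c) The number of local maxima in $Q$ has bounded moments of every order, both for $f$ under $\P$ and for $\tilde f$ under $\P_{t,u}$.
\end{lemma}

\begin{proof}
(a) Suppose first that the jet at $x$ has arbitrary mean and covariance $\varsigma^2\Id$, where $\varsigma\le1$. Its value, gradient and Hessian are independent, and the component of the Hessian along $\Id$ shifts all eigenvalues equally. Hence
\begin{equation}\label{eq:small}
\P(\iota(x,w)\le\ep)\le C\varsigma^{-N-1}\ep^N\big(\ep+\one\{\dist(x,\Gamma)\le\ep\}\big).
\end{equation}
By regularity, the right side integrates over $Q^+$ to at most $C(\ep/\varsigma)^{N+1}$.

For $x_i\in Q_i^+$ and $C_k$ large, the joint covariance of the $k$ jets is at least $c\,\Id$. They are thus the sum of a Gaussian vector and an independent $N(0,c\,\Id)$ vector. Conditioning on the former bounds the probability of $k$ simultaneous events by the product of the bounds \eqref{eq:small}.

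We may discard the cells with $\ep_i>1$. On the event in (a), $\iota_f$ is $CM$-Lipschitz on $Q_i^+$, so it is at most $CM\ep_i$ on a ball of radius $\ep_i$. The set of $(x_1,\dots,x_k)\in\prod Q_i^+$ with $\iota_f(x_i,w)\le CM\ep_i$ for all $i$ then has volume at least $\prod c\ep_i^N$. Its expected volume is at most $\prod C(M\ep_i)^{N+1}$. Markov's inequality gives (a).

(b) The covariance of $(\jet z(0),\jet z(x))$ dominates a multiple of the corresponding matrix $\Sigma_0(x)$ for a spectral density equal to the indicator of a symmetric pair of balls. The function $\det\Sigma_0$ is real analytic and vanishes only at $0$. By the \L ojasiewicz inequality for an isolated zero, it is at least $c|x|^{2k_0}$ on $|x|\le1$, for some $k_0\ge1$. The entries of $\Sigma_0$ are bounded, so its least eigenvalue has a lower bound of the same form. For $|x|\ge1$ the covariance is uniformly nondegenerate. Thus, for fixed $H$, the covariance of $\jet\tilde f(x)$ is at least $c\delta^{2k_0}\Id$ whenever $|x-t|\ge\delta$.

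Let $M=\log(1/\tau)$. By \eqref{eq:palm}, the bound on $\varrho$ and the Borell-TIS inequality \cite{AT}, any fixed $C^k$ norm of $\tilde f$ on $Q^+$ and on the unit ball about $t$ is at most $M$ outside measure $Ce^{-cM^2}$. The argument in (a), with $\varsigma=c\delta^{k_0}$, shows that the claim about $\iota_{\tilde f}$ fails on further measure at most $C(M\delta^{-k_0})^{N+1}\tau$. Take $c_0=1/\{2k_0(N+1)\}$. The claim about the Hessian holds if $\sigma(H)>CM\delta$, which fails on measure at most $CM\delta$.

(c) Let $g$ be $f$ or $\tilde f$, and fix $k\ge4$. By (a) and (b), outside measure $C_k\tau^c$ with $c$ independent of $k$, we have $\|g\|_{C^{k+1}(Q^+)}\le M$, and all critical points $x_i\in Q$, except possibly $t$, have Hessians $H_i$ with $\sigma(H_i)>\tau$. For small $\tau$, the map $\nabla g$ is injective within distance $2\tau^2$ of $x_i$. So the closed balls of radius $\tau^2$ about the $x_i$ are disjoint.

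Divide $Q$ into cubes with side of order $\tau^{4/(k-1)}$. On the double of each cube, the Taylor polynomial $P$ of $g$ of degree $k$ satisfies $|\jet(g-P)|\le C_kM\tau^4$. If $x_i$ is in this cube, then $x\mapsto x-H_i^{-1}\nabla P(x)$ has derivative of norm at most $1/2$ on the ball about $x_i$, and it moves $x_i$ by at most $C_kM\tau^3\le\tau^2/2$. Its fixed point is a nondegenerate critical point of $P$. By B\'ezout's theorem, $P$ has at most $(k-1)^N$ such points. Hence the count in $Q$ is at most $C_k\tau^{-4N/(k-1)}$ outside measure $C_k\tau^c$. Since $k$ is arbitrary, (c) follows.
\end{proof}

Call an event {\em negligible} if its measure is $O(n^{-A})$ for every $A$. Write $\xi=O_*(\zeta)$ if $\{|\xi|>n^\ep\zeta\}$ is negligible for every $\ep>0$. By Lemma \ref{lem:local}(c), all our counts have $k$th moments $O(n^k)$, so negligible events can be ignored in expectations. Since $\P_{t,u}$ has mass at most $Ce^{-cu^2}$, events that are negligible uniformly in $(t,u)$ remain so after integration over $U(L)\times\R$.

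\begin{lemma}\label{lem:conc}
(a) Under $\P_{t,u}$, uniformly in $t\in U(L)$ and $u$, we have $\sup_s|\tilde Y(s)-Y(s)|=O_*(1)$.

(b) Simultaneously for all $0\le s<s'\le1$,
\[
Z_Y(s')-Z_Y(s)=O_*\big(1+\{\bar Y(s')-\bar Y(s)\}^{1/2}\big).
\]
\end{lemma}

\begin{proof}
(a) From now on $M=\log n$. Consider the cells meeting $U(L)$. Outside a negligible event, $|u|+|H|\le M$ and $\|f\|_{C^3(Q^+)}\le M$ for all of them. Then \eqref{eq:palm} gives
\begin{equation}\label{eq:epsQ}
\sup_Q|\jet(\tilde f-f)|\le\ep_Q:=CM(1+\dist(t,Q))^{-\beta},\qquad \sum_Q\ep_Q\le CM .
\end{equation}
Let $S_w$ be the number of cells with $\inf_Q\iota_f(\cdot,w)\le2\ep_Q$. For fixed $k$, split the cells into boundedly many classes, each separated as in Lemma \ref{lem:local}(a). On the event above, the count in each class has $k$th factorial moment at most $C_kM^{k(N+2)}$. Hence $S_w=O_*(1)$.

By a union bound, this holds simultaneously on a grid in $[-M^2,M^2]$ of mesh at most $\min_Q\ep_Q$, which needs only polynomially many points. All heights lie strictly inside this interval. Given $w'$ in the interval, let $w$ be the nearest grid point. By Lemma \ref{lem:match}, the counts for $f$ and $\tilde f$ above $w'$ agree in every cell not counted in $S_w$. Each remaining cell contributes $O_*(1)$ by Lemma \ref{lem:local}(c).

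(b) Let $S=Y(s')-Y(s)$ and $h=n^\ep$. Apply \eqref{eq:KR} to $\E[S\one\{S\ge x\}]$ and $\E[S\one\{S\le x\}]$. By (a), for $x\ge0$,
\[
x\P(S\ge x)\le\bar S\,\P(S\ge x-h)+O(n^{-A}),\qquad \bar S\,\P(S\le x-h)\le x\P(S\le x)+O(n^{-A}).
\]
Put $\zeta=h^2(1+\bar S^{1/2})$. Beyond $\bar S\pm\zeta$, each step of length $h$ multiplies the tail probability by at most $1-\zeta/(\bar S+\zeta)$, up to an error $O(n^{-A})$. After $\lfloor\zeta/h\rfloor$ steps, the product of these factors is at most $e^{-h/4}$. So $\{|S-\bar S|>2\zeta\}$ is negligible. Now take a union bound over a grid of $O(n)$ points between which $\bar Y$ increases by at most $1$, and use the monotonicity of $Y$.
\end{proof}

\subsection{The mean of the BH threshold}

Assume also (T) for the auxiliary model, so that $q\ge cn$. For a real offset $b$, define
\[
T_b=\max\{s\in[0,1]:X(s)+b\ge0\},\qquad \psi(b)=\E T_b,
\]
with $\max\emptyset=0$. Both are nondecreasing in $b$, and $T_0=T$.

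\begin{lemma}\label{lem:thr}
We have $X_*=O_*(n^{1/2})$. Simultaneously for $|b|,|b'|\le n^{1/4}$, we have $X(T_b)=-b$ outside a negligible event, and
\[
T_b-s_*=X_*/q+O_*(n^{-3/4}),\qquad T_b-T_{b'}=O_*\big((1+|b-b'|)/n\big).
\]
\end{lemma}

\begin{proof}
On a fixed neighborhood of $s_*$ we have $\bar X''=O(n)$ and $\bar X'\le-cn$, with $\bar X'(s_*)=-q$. Lemma \ref{lem:conc}(b) gives $\sup|X-\bar X|=O_*(n^{1/2})$. With (T), this yields $T_b-s_*=O_*(n^{-1/2})$. Right continuity of $X$ then forces $X(T_b)=-b$. For $s,s'$ near $s_*$, the same lemma gives
\[
X(s')-X(s)=\bar X(s')-\bar X(s)+O_*\big(1+(n|s'-s|)^{1/2}\big).
\]
Apply this to the pairs $(s_*,T_b)$ and $(T_b,T_{b'})$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:key}
There are $c>0$ and measures $\nu_Y$ on $[-n^{1/8},n^{1/8}]$, of mass $\bar Y'(s_*)$ and first moment $d_Y+O(n^{1-c})$, such that with $\eta=n^{-c}$ and uniformly for $|b|\le n^{1/5}$,
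\begin{align*}
\E Z_Y(T_b)&\le\int\{\psi(b+x+\eta)-\psi(b)\}\,\nu_Y(dx)+C\eta,\\
\E Z_Y(T_b)&\ge\int\{\psi(b+x-\eta)-\psi(b)\}\,\nu_Y(dx)-C\eta .
\end{align*}
\end{lemma}

\begin{proof}
Let $\ell=n^\chi$ and $h=n^\ep$, where $\chi>0$ and then $\ep>0$ will be chosen small. Put
\[
I=[s_*-n^{-1/3},s_*+n^{-1/3}],\qquad W=[T_b-h/n,T_b+h/n].
\]
Outside a negligible event, all points within $3h/n$ of $T_b$ lie in $I$. Let $f^p$ be the field \eqref{eq:palm} with $u=u(p)$, and use the superscript $p$ for quantities computed from it. On triples $(t,H,z)$ define
\[
d\Q=n^{-1}|u'(s_*)|\,\one_{D_Y}(t)\,\varrho(t,u_*,H)\,dt\,dH\,d\P .
\]
This is the product of $\P$ and a measure $\Q_0$ in $(t,H)$. Its mass is $\bar Y'(s_*)/n\le C$, and $t$ has density at most $C/n$.

(1) {\em Reduction to the window $W$.} By \eqref{eq:KR},
\[
\E Z_Y(T_b)=\int_{D_Y}\int_0^1|u'(p)|\,\E_{t,u(p)}\big[\one\{p\le T_b^p\}-\one\{p\le T_b\}\big]\,dp\,dt .
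\]
By Lemma \ref{lem:conc}(a), $T_b^p$ lies between $T_{b-\sqrt h}$ and $T_{b+\sqrt h}$ outside a negligible set. By Lemma \ref{lem:thr}, it then lies in $W$, and the integrand vanishes for $p\notin W$. For $p\in I$ and $|H|\le M$, the weight $|u'(p)|\varrho(t,u(p),H)$ is $1+O(Mn^{-1/3})$ times its value at $s_*$. Therefore
\begin{equation}\label{eq:window}
\E Z_Y(T_b)=\int\left(n\int_W\big[\one\{p\le T_b^p\}-\one\{p\le T_b\}\big]dp\right)d\Q+O(hMn^{-1/3}).
\end{equation}
The expression in parentheses is at most $2h$ in absolute value. The comparison of weights also shows that $\{p\in I,\ T_b^p\notin W\}$ is negligible for $\Q\otimes dp$.

(2) {\em Maxima near $t$.} Let $\cB$ be the union of the cells within distance $\ell$ of $t$. Let $\Delta_1$ and $\Delta_2$ be the contributions of $\cB$ to $R^{s_*}(s_*)-R(s_*)$ and to $m^{s_*}-m$. Define
\[
\Delta=(\alpha\Delta_1-s_*\Delta_2)\,\one\{|\Delta_1|\le\sqrt h,\ |\Delta_2|\le\sqrt h\}.
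\]
This variable takes $O(h)$ values and does not depend on $b$. Let $\nu_Y$ be the image of $n\Q$ under $\Delta$.

Put $\tau=n^{-1/8}$. Let $E_1$ be the event that, for $w\in\{u_*,v\}$ and every cell of $\cB$, we have $\iota_f(\cdot,w)>\tau$ and the conclusions of Lemma \ref{lem:local}(b) hold for $f^{s_*}$. By Lemma \ref{lem:local}, $\Q(E_1^c)\le C\ell^Nn^{-c_1}$, where $c_1>0$ does not depend on $\chi$ or $\ep$.

On $E_1$, let $|\jet\phi|<\tau$ on $\cB$. By Lemma \ref{lem:match}, adding $\phi$ to $f$ does not change its counts in $\cB$ above $u_*$ or $v$. If also $\nabla\phi(t)=0$, the same is true for the maxima of $f^{s_*}$ other than $t$. Indeed, strict concavity makes $t$ the only critical point within distance $2\delta$ throughout the homotopy.

For $p,s\in I$ we have $|\jet(f^p-f^{s_*})|+|u(s)-u_*|\le Cn^{-1/3}<\tau$, and a change of level amounts to adding a constant. The point $t$ is counted in $R^p(s)$ whenever $p\le s$. So on $E_1$, for all $p,s,s'\in I$ with $p\le s$, the contributions of $\cB$ to $R^p(s)-R(s')$ and to $m^p-m$ are $\Delta_1$ and $\Delta_2$.

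(3) {\em Maxima far from $t$.} Outside a negligible event, \eqref{eq:epsQ} holds for all $f^p$, $p\in I$. Let $E_2$ be the event that, in addition, $\inf_Q\iota_f(\cdot,w)>\ep_Q$ for $w\in\{u_*,v\}$ and all cells meeting $U(L)$ that are not part of $\cB$. By Lemma \ref{lem:local}(a), $\Q(E_2^c)\le CM^{N+2}\ell^{N-\beta}$. On $E_2$, the maxima of $f$ and $f^p$ outside $\cB$ are matched. They contribute equally to $m$ and to $R(s_*)$, and matched p-values in $Q$ differ by at most $C_1\ep_Q$.

Put $\varsigma=1/(n\ell)$. Let $E_3$ be the event that no tested maximum $x$ of $f$ outside $\cB$, with cell $Q$ and p-value $p_x$, satisfies both
\[
C_1\ep_Q>\varsigma\qquad\text{and}\qquad|p_x-T_b|\le C_1\ep_Q+3h/n .
\]
To bound $\Q(E_3^c)$, fix $z$ and integrate over $t$. Consider the ranges $d<C_1\ep_Q\le2d$, where $d=2^i\varsigma\le CM\ell^{-\beta}$ and $i\ge0$. By Lemma \ref{lem:conc}(b), outside a negligible event at most $Ch(nd+h)$ maxima satisfy $|p_x-T_b|\le2d+3h/n$. For each of them, the set of $t$ with $C_1\ep_Q>d$ has volume at most $C(M/d)^{N/\beta}$. Since $\beta>N$,
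\[
\Q(E_3^c)\le\frac Cn\sum_dh(nd+h)(M/d)^{N/\beta}+O(n^{-A})\le Ch^2M\{\ell^{N-\beta}+n^{-1}(n\ell)^{N/\beta}\}.
\]
Fix $\chi$ so small that $\ell\le L^{1/4}$ and that $\ell^Nn^{-c_1}$ and $n^{-1}(n\ell)^{N/\beta}$ are negative powers of $n$. Then $E=E_1\cap E_2\cap E_3$ satisfies $\Q(E^c)\le Ch^3n^{-c_2}$, where $c_2>0$ does not depend on $\ep$.

(4) {\em Conditioning changes the offset.} On $E$ we have $R^{s_*}(s_*)-R(s_*)=\Delta_1$ and $m^{s_*}-m=\Delta_2$. By Lemma \ref{lem:conc}(a), the truncation in $\Delta$ is inactive on $E$, apart from a negligible event that we discard. So $X^{s_*}(s_*)-X(s_*)=\Delta$ on $E$. The left side is $O_*(1)$ everywhere, and \eqref{eq:d} gives
\[
\int x\,\nu_Y(dx)=d_Y+O(h^4n^{1-c_2}).
\]

On $E$, each far p-value either moves by at most $\varsigma$ or stays on one side of $[T_b-3h/n,T_b+3h/n]$. Hence, for $p\in W$ and $p\le s\le T_b+2h/n$,
\[
R(s-\varsigma)+\Delta_1\le R^p(s)\le R(s+\varsigma)+\Delta_1,\qquad m^p=m+\Delta_2 .
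\]
Outside a negligible event $m\le Cn$, so $\varsigma m+|s-s_*||\Delta_2|\le\eta_0:=C/\ell$ for small $\ep$. Thus
\begin{equation}\label{eq:sandwich}
X(s-\varsigma)+\Delta-\eta_0\le X^p(s)\le X(s+\varsigma)+\Delta+\eta_0 .
\end{equation}
By step (1) and Lemma \ref{lem:thr}, we may assume that $T_b^p$ and $T_{b+\Delta\pm\eta_0}$ lie in $W$. If $p\le T_b^p$, then \eqref{eq:sandwich} at $s=T_b^p$ gives $p\le T_{b+\Delta+\eta_0}$. If $p\le T_{b+\Delta-\eta_0}$, then \eqref{eq:sandwich} at $s=T_{b+\Delta-\eta_0}+\varsigma$ gives $p\le T_b^p$. By \eqref{eq:window}, up to an error $O(hMn^{-1/3}+h^4n^{-c_2})$, the mean $\E Z_Y(T_b)$ lies between the two numbers
\begin{equation}\label{eq:between}
\int n(T_{b+\Delta\pm\eta_0}-T_b)\,d\Q=\sum_x\E\big[\Pi_x\,n(T_{b+x\pm\eta_0}-T_b)\big],\qquad \Pi_x=\int\one\{\Delta=x\}\,d\Q_0 .
\end{equation}

(5) {\em Averaging over $t$.} We show that the random variable $\Pi_x$ is close to its mean $\nu_Y(\{x\})/n$. Fix $(t,H)$. Then $\Delta$ is a functional of the restriction of $f$ to $\cB$; set it to $0$ for functions with an infinite count. Adding $\phi$ to $f$ adds $\phi-\Psi(\cdot-t)\jet\phi(t)$ to $f^{s_*}$, and this function has zero jet at $t$. So by step (2), on $E_1$ the value of $\Delta$ is unchanged if $|\jet\phi|\le c\tau$ on $\cB$.

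Let $\mathcal A$ be the set of jets on $\cB$ of the $C^2$ functions with $\Delta=x$. Using the supremum distance on $\cB$, define
\[
\Phi_{t,H}=\big(1-\dist(\jet f,\mathcal A)/(c\tau)\big)_+ .
\]
This functional has Lipschitz constant $C/\tau$, and it equals $\one\{\Delta=x\}$ on $E_1$.

For jointly Gaussian vectors $\xi,\xi'$ and functions $\Phi,\Phi'$ that are Lipschitz in the supremum norm,
\[
|\Cov(\Phi(\xi),\Phi'(\xi'))|\le{\rm Lip}(\Phi)\,{\rm Lip}(\Phi')\max_{i,k}|\Cov(\xi_i,\xi_k')|.
\]
To see this, multiply the cross-covariances by $\vartheta\in[0,1]$. The derivative of $\E[\Phi\Phi']$ in $\vartheta$ is $\sum_{i,k}\Cov(\xi_i,\xi_k')\E[\partial_i\Phi\,\partial_k\Phi']$ for smooth functions, and $\sum_i|\partial_i\Phi|\le{\rm Lip}(\Phi)$. The inequality extends to Lipschitz functions by mollification, and to continuous fields by piecewise linear interpolation.

If $|t-t'|\ge L^{1/2}$, the jets on the two sets $\cB$ have cross-covariances $O(L^{-\beta/2})=O(n^{-1/2})$. Hence $\Cov(\Phi_{t,H},\Phi_{t',H'})=O(n^{-1/4})$. The remaining pairs have $\Q_0\otimes\Q_0$-measure $O(n^{-1/2})$. It follows that
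\[
\E|\Pi_x-\E\Pi_x|\le Cn^{-1/8}+2\Q(E_1^c).
\]
The sum in \eqref{eq:between} has $O(h)$ terms, and $n|T_{b+x\pm\eta_0}-T_b|\le h$ outside a negligible event. Replacing each $\Pi_x$ by its mean therefore costs $O(h^2n^{-1/8}+h^5n^{-c_2})$, and turns \eqref{eq:between} into $\int\{\psi(b+x\pm\eta_0)-\psi(b)\}\nu_Y(dx)$.

Choose $\ep$ so small that all these errors are negative powers of $n$. Since $\psi$ is monotone, $\eta_0$ may be enlarged to $\eta$.
\end{proof}

\subsection{Expansion of the FDR}\label{sec:expansion}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We prove the statement for the auxiliary model under (N2), regularity and (T). By Lemma \ref{lem:thr}, outside a negligible event,
\[
-b=\bar X(T_b)+\alpha Z_R(T_b)-T_b(m-\bar m).
\]
Expand $\bar X$ to second order at $s_*$. In the quadratic term and in the last term, substitute $T_b-s_*=X_*/q+O_*(n^{-3/4})$. Taking expectations gives, for $|b|\le n^{1/5}$,
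\begin{equation}\label{eq:balance}
q\{\psi(b)-s_*\}-b=\alpha\E Z_R(T_b)+\frac{\alpha\bar R''(s_*)\Var(X_*)}{2q^2}-\frac{\Cov(X_*,m)}{q}+O(n^{-1/5}).
\end{equation}
Put $g_*=\alpha e_R-\Cov(X_*,m)/q$, which is bounded by \eqref{eq:var} and \eqref{eq:d}. Put $g(b)=q\{\psi(b)-s_*\}-b-g_*$. Then \eqref{eq:balance} reads
\[
g(b)=\alpha\E Z_R(T_b)-\alpha d_R/q+O(n^{-1/5}).
\]
Since $\psi(b+x)-\psi(b)=\{x+g(b+x)-g(b)\}/q$, Lemma \ref{lem:key} yields
\[
g(b)\le\frac\alpha q\int\{g(b+x+\eta)-g(b)\}\,\nu_R(dx)+O(n^{-c}),
\]
and the reverse inequality with $-\eta$. Using $q+\alpha\bar R'(s_*)=\bar m$, we obtain the renewal inequalities
\begin{equation}\label{eq:renewal}
\frac\alpha{\bar m}\int g(b+x-\eta)\,\nu_R(dx)-Cn^{-c}\le g(b)\le\frac\alpha{\bar m}\int g(b+x+\eta)\,\nu_R(dx)+Cn^{-c}.
\end{equation}
The measure $\alpha\nu_R/\bar m$ has mass $1-q/\bar m\le1-c$, and $|g(b)|\le Cn$ for $|b|\le n^{1/5}$. Starting from $|b|\le2n^{1/8}$, we can iterate \eqref{eq:renewal} $\lceil\log^2n\rceil$ times without leaving that range. Hence $g(b)=O(n^{-c})$ for $|b|\le2n^{1/8}$. Taking $b=0$ and using Lemma \ref{lem:key} again gives
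\begin{equation}\label{eq:means}
\E T=s_*+g_*/q+O(n^{-1-c}),\qquad \E Z_Y(T)=d_Y/q+O(n^{-c}).
\end{equation}

Write $Y(T)=\bar Y(T)+Z_Y(T)$ and expand $\bar Y$ at $s_*$. By \eqref{eq:means} and Lemmas \ref{lem:conc} and \ref{lem:thr},
\[
\E Y(T)=\bar Y(s_*)+e_Y+\bar Y'(s_*)g_*/q+O(n^{-c}),\qquad Y(T)=\bar Y(s_*)+\hat Y+O_*(n^{1/4}),
\]
with $\hat Y=O_*(n^{1/2})$. By linearity the same holds for $\Xi$, and $\bar\Xi(s_*)=0$. As $\bar R(s_*)=s_*\bar m/\alpha\ge cn$,
\[
\frac{V(T)}{R(T)\vee1}-\theta=\frac{\Xi(T)}{\bar R(s_*)}-\frac{\hat\Xi\hat R}{\bar R(s_*)^2}+O_*(n^{-5/4}).
\]
Taking expectations gives \eqref{eq:kappa2}. It is bounded by \eqref{eq:var} and \eqref{eq:d}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
The intensity $\varrho(t,u)$ depends on $t$ only through $\jet\mu_\gamma(t)$, and is smooth in this jet and in $u$. So $\bar m/n$ has a positive limit, and $\bar R/\bar m$ converges in $C^1$ on compact subsets of $(0,1)$ to a smooth function $G\le1$.

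Let $\Lambda=\Cov(\nabla z(0))$. Given $z(t)=x$ and $\nabla z(t)$, the Hessian of $z$ is $-x\Lambda$ plus a centered Gaussian matrix with a fixed law. Hence, as $u\to\infty$,
\[
\varrho(t,u)\sim(2\pi)^{-1/2}\det(\Lambda)\,p_{\nabla z(0)}(-\nabla\mu_\gamma(t))\,u^Ne^{-(u-\mu_\gamma(t))^2/2}.
\]
If $\mu_\gamma(t)>0$, the ratio of $\int_u^\infty\varrho(t,w)\,dw$ to $\lambda(u)$ thus tends to infinity. By Fatou's lemma for the limiting law, $G(s)/s\to\infty$ as $s\to0$.

So $G(s)/s=1/\alpha$ has a largest solution $s_\infty\in(0,\alpha]$, and $\alpha G(s)-s<0$ for $s>s_\infty$. By Sard's theorem, $1/\alpha$ is a regular value of $G(s)/s$ for almost every $\alpha$. In that case $\alpha G'(s_\infty)<1$. The $C^1$ convergence gives a root $s_*\to s_\infty$ of $\bar X$, and the inequality in (T) on $[s_*,(1+\alpha)/2]$. For larger $s$, use $\bar X(s)\le(\alpha-s)\bar m$.
\end{proof}

\subsection{Control of FDR and power for strong peaks}

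Here $R$, $V$, $m$ and $T$ refer to the observed field under (S1), and a circle marks the ideal model. Thus $R^\circ=J+V^\circ$ and $\bar X^\circ(s)=-q(s-s_*)$, where $q=J+(1-\alpha)m_0$ and $s_*$ is as in \eqref{eq:pi}. In particular, the ideal model satisfies (T).

\begin{lemma}\label{lem:peaks}
Assume (N1) and (S1). There are a number $s_a\le Ce^{-ca^2}$ and an integer random variable $\cE\ge0$ with $\E\cE\le Cne^{-ca^2}$ such that
\[
|R(s)-R^\circ(s)|\le\cE,\qquad |V(s)-V^\circ(s)|\le\cE,\qquad s_a\le s\le1 .
\]
Moreover, at least $J-\cE$ of the balls $I_j$ contain a local maximum with p-value at most $s_a$.
\end{lemma}

\begin{proof}
Call peak $j$ good if $\sup_{I_j}|\jet z|\le c_1a_j$, and bad otherwise. For small $c_1$ and good $j$, the field $y_\gamma$ is strictly concave on $I_j$, and $y_\gamma(\tau_j)$ exceeds both $ca$ and all values on $\partial I_j$. So $I_j$ contains exactly one local maximum, with p-value at most $s_a=F(ca)$. Let $\cE$ be the number of bad peaks, plus the number of local maxima in bad balls, plus the number in $\bigcup_j(S_{j,\gamma}\setminus I_j)$. Only the bound on $\E\cE$ remains.

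By the Borell-TIS inequality, peak $j$ is bad with probability at most $Ce^{-ca_j^2}$. The intensity of local maxima at $t\in S_{j,\gamma}$ is at most $Ca_j^N\exp(-ca_j^2|\nabla h_{j,\gamma}(t)|^2)$. This is $O(e^{-ca^2})$ wherever $|\nabla h_{j,\gamma}(t)|\ge c_2$, which for small $c_2$ includes all points outside $I_j$.

At the remaining points, condition on $\nabla y_\gamma(t)=0$. Then $z$ is a centered residual field plus a mean whose jet is at most $Cc_2a_j\le c_1a_j/2$. So the conditional probability that $j$ is bad is at most $Ce^{-ca_j^2}$. By the weighted Kac-Rice formula and the Cauchy-Schwarz inequality, maxima in bad balls have intensity $O(e^{-ca^2})$ there too. Integrate over $U(L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
Let $\Theta(x)=x/(x+J)$ for $x\ge0$, so that $|\Theta'|\le C/n$ and $|\Theta''|\le C/n^2$. For $s\ge s_a$, Lemma \ref{lem:peaks} gives
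\begin{equation}\label{eq:Theta}
\left|\frac{V(s)}{R(s)\vee1}-\Theta(V^\circ(s))\right|\le C\cE/n ;
\end{equation}
this is immediate if $\cE\le J/2$ and trivial otherwise. Part (i) follows from Taylor's formula at $\E V^\circ(s)=m_0s$ and \eqref{eq:var}.

For part (ii), let $Z(s)=V^\circ(s)-m_0s$. We use the Rademacher-Menshov inequality \cite{Serfling}: if $\E(S_{i'}-S_i)^2\le C_0(i'-i)$ for $0\le i<i'\le k$, then $\E\max_i(S_i-S_0)^2\le C_0k(\log_22k)^2$. Let $\upsilon$ be the finite measure $\{1+e^{-cu(s)^2}|u'(s)|\}\,ds$ on $(0,1)$. Cut an interval $A$ into $\lceil n\upsilon(A)\rceil$ pieces of equal measure. By \eqref{eq:var} and the monotonicity of $V^\circ$,
\[
\E\sup_{s,s'\in A}|Z(s)-Z(s')|^2\le C\{1+n\upsilon(A)\}\log^2n .
\]
An interval of length $d$ containing $s_*$ has $\upsilon$-measure at most $Cd$. Define
\[
\zeta=\sup_s|Z(s)|,\qquad \zeta_1=\sup_s\frac{|Z(s)-Z(s_*)|}{(1+n|s-s_*|)^{1/2}} .
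\]
Then $\E\zeta^2\le Cn\log^2n$, and summing over dyadic neighborhoods of $s_*$ gives $\E\zeta_1^2\le C\log^3n$.

Take $a$ so large that $s_a\le s_*/2$. For $s\ge s_a$ we have $|X(s)+q(s-s_*)|\le2(\zeta+\cE)$. Hence $|T-s_*|\le C(\zeta+\cE)/n$ always. Put $\mathcal R=\cE+\zeta^2/n+|Z(T)-Z(s_*)|$. By the Cauchy-Schwarz inequality,
\[
\E|Z(T)-Z(s_*)|\le C(\log n)^{3/2}(1+\E\zeta+\E\cE)^{1/2},
\]
so that $\E\mathcal R\le C(n^{1/4}\log^2n+\E\cE)$.

Suppose that $\zeta+\cE\le c_3n$ with $c_3$ small. Then $s_a\le T<1$ and $X(T)=0$, which gives $q(T-s_*)=\alpha Z(s_*)-s_*Z(1)+O(\mathcal R)$. Since $\Theta(m_0s_*)=\alpha\pi_0$, Taylor's formula and \eqref{eq:Theta} yield
\[
\frac{V(T)}{R(T)\vee1}=\alpha\pi_0+\Theta'(m_0s_*)\left[Z(s_*)+\frac{m_0}q\{\alpha Z(s_*)-s_*Z(1)\}\right]+O(\mathcal R/n).
\]
If $\zeta+\cE>c_3n$, this holds trivially, because then $\mathcal R\ge c(n+\zeta)$. The bracket has mean zero, and the FDR bound follows.

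Finally, if $\cE\le J/2$ and $ms_a\le\alpha J/2$, then $T\ge s_a$, and at least $J-\cE$ peaks are detected. By Markov's inequality, each of these two conditions fails with probability $O(e^{-ca^2})$. This proves the power bound.
\end{proof}

\subsection{Optimal rate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply the expansion of Section \ref{sec:expansion} to the ideal model, omitting circles in this paragraph. There $\theta=\alpha\pi_0$, $\bar m=m_0+J$, $q=(1-\theta)\bar m$ and $\bar R(s_*)=J/(1-\theta)$. Also $\bar R'=m_0$, $\bar R''=0$ and $\Xi=(1-\theta)V-\theta J$. So \eqref{eq:kappa2} becomes
\[
\kappa_L=\frac n{J\bar m}\left\{d_V-\pi_0\Cov(X_*,m)-\frac\alpha{s_*}\Var\big(V(s_*)-\pi_0s_*m\big)\right\}.
\]
Writing $s=s_*$, the definition of $K$ gives
\begin{align*}
d_V/m_0&=\alpha\{1+K_1(s,s)\}-s\{1+K_1(s,1)\},\\
\Cov(X_*,m)/m_0&=\alpha\{s+K(s,1)\}-s\{1+K(1,1)\},\\
\Var(V(s)-\pi_0sm)/m_0&=s+K(s,s)-2\pi_0s\{s+K(s,1)\}+\pi_0^2s^2\{1+K(1,1)\}.
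\end{align*}
Substituting and using $s(1-\alpha\pi_0)=\alpha\pi_1$ gives \eqref{eq:kappa}.

Now return to the observed field, and let $\E\cE\le Cne^{-c_4a^2}$ as in Lemma \ref{lem:peaks}. Suppose first that $e^{-c_4a^2}\le n^{-3}$. Then $\cE=0$ and $T^\circ\ge s_a$ with probability $1-O(n^{-2})$. On this event the observed and ideal false discovery proportions coincide, and the theorem follows. Otherwise $n^{-1/2}\le e^{-c_4a^2/6}$. Then both $\kappa_L/n$ and the error in Theorem \ref{thm:first}(ii) are $O(e^{-ca^2})$, and the theorem follows again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
By the Vitali covering theorem, choose finitely many disjoint closed balls in $(0,1)^N$ that leave volume at most $\ep$ uncovered. Repeat them periodically. On a ball with center $\tau_j$ and radius $r_j$, let $h_{j,\gamma}$ be $(r_j^2-|t-\tau_j|^2)_+$ normalized to unit integral, and let $S_j$ be the concentric ball of radius $r_j/2$. For even $L$, condition (S1) holds and $\mathbb S_{0,\gamma}$ is regular. The positive numbers $\pi_0$ and $J/n$ do not depend on $L$.

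Since $J\ge n$, we have $\pi_1\ge1/\{1+\lambda(v)\}$ and $\alpha\pi_1\le s_*\le\alpha$, whatever $\ep$ is. By \eqref{eq:K} and Lemma \ref{lem:two}, each term involving $K$ or $K_1$ in the braces of \eqref{eq:kappa} is bounded in absolute value by
\[
C\sup_t\int_{\mathbb S_{0,\gamma}}\Omega(x-t)\,dx,
\]
where $C$ does not depend on $\ep$ or $L$. The integral is at most the integral of the periodization $\sum_{k\in\mathbb Z^N}\Omega(\cdot+k)$ over a subset of the unit torus of volume at most $\ep$. The periodization is integrable on the torus, so the bound tends to $0$ with $\ep$. Fix $\ep$ so small that the expression in braces is at most $-\pi_1^2/2$. Then $-C\le\kappa_L\le-c$, and Theorem \ref{thm:main} completes the proof.
\end{proof}

\end{document}
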